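# From Delivery to Delivery: A Short Proof of the Optimality Equations for Age-Optimal Preemption

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short, self-contained proof of the theorem of Li, İnce and Uysal on age-optimal sampling and preemption in continuous time. We keep their assumptions: i.i.d. service times with a density and a finite second moment, and positive sampling and preemption penalties. We prove that their integral average-cost optimality equations have a solution, that its constant is the optimal average cost, and that every Borel selection of minimizers is an optimal policy. The key observation is that the least cost up to the next delivery is concave in the initial age, and that subtracting a cost rate merely translates this function. Existence then follows from Schauder's theorem, and optimality from one stopped submartingale. Their threshold theorem for exponential service follows in a few lines.

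## I. Introduction

### A. Motivation

A source that wants a low Age of Information (AoI) must decide when to send an update and when to abandon a slow one. Li, İnce and Uysal [1, Thm. 1] characterize both decisions by two coupled average-cost optimality equations (ACOEs). They deduce that constant thresholds are optimal for exponential service [1, Thm. 2].

The age and the relative values are unbounded, and a service attempt can be cut off before it has any appreciable chance of success. This makes it awkward to solve the equations one attempt at a time. We instead look ahead to the next *delivery*. For a fixed plan, the initial age then enters the cost linearly and has no effect on the next state.

### B. Related Works

Sun et al. [3] optimized sampling without preemption. Arafa, Yates and Poor [4] combined waiting with a fixed cutoff.

The closest work is [1]. Its Appendix B reduces decisions to deterministic thresholds in two lemmas, then sums a Bellman inequality over events. That argument takes a solution of the ACOEs as given. It does not estimate the terminal term or pass from event times to deterministic horizons. The exponential case takes three more lemmas, a coupling, and a two-sided comparison of near-optimal actions [1, Apps. C–D].

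The sequel [2] treats nonlinear age costs, infinite variance and random arrivals, which we do not consider. Its Theorem 2 assumes that a solution exists, that the infima are attained, that the resulting policy is admissible, and that a supplementary condition holds. Its proof sketch follows [1], with details in a supplement that we have not consulted. It also explains the exponential case by memorylessness.

Several of our ingredients are known:

- Sequences of restart cutoffs appear in Luby, Sinclair and Zuckerman [5]. Champati et al. [6] use them as actions between deliveries for peak AoI.
- Locating a cost rate as a root is Dinkelbach's device [7].
- Federgruen, Schweitzer and Tijms [8] solve semi-Markov optimality equations by a fixed-point theorem.
- Optional stopping is a standard way to handle time averages; see Jaśkiewicz [9].
- The description of a policy by timers is the idea of [1, Lemmas 2–3]. We reprove it.

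### C. Contributions of This Work

- **Optimality from one submartingale.** One argument covers both phases. It needs no transversality assumption and no uniform lower bound on the preemption thresholds.
- **Existence from concavity.** The slope of a single chord supplies the bound needed to solve the ACOEs. This proves the part of the theorem that the argument in [1] takes as given.
- **The exponential case by inspection.** The busy-start value is an infimum of affine functions. For exponential service they all have the same slope. This replaces Appendices C and D of [1].

Apart from basic analysis and probability, we use only Schauder's theorem: *a continuous map of a nonempty compact convex subset of a Banach space into itself has a fixed point* [10, Thm. 11.1].

## II. System Model and Problem Formulation

The service times of successive attempts are i.i.d. copies of a random variable $Y\ge0$ with a density and $\mathbb E[Y^2]<\infty$. Write $F$ for its distribution function, $\bar F=1-F$, and $\mu=\mathbb E[Y]>0$.

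### A. Impulse Control Formulation

The state $(\Delta,b,m)$ consists of the AoI, the service age, and the mode, idle ($I$) or busy ($B$). The AoI grows at unit rate, as does $b$ in the busy mode. There are three kinds of *event*.

- **Delivery:** $(\Delta,b,B)\to(b,0,I)$, when $b$ reaches the service time of the current attempt.
- **Sampling:** $(\Delta,0,I)\to(\Delta,0,B)$, at cost $\kappa_s>0$.
- **Preemption:** $(\Delta,b,B)\to(\Delta,0,B)$, at cost $\kappa_p>0$.

The last two are the controller's *impulses*, and each starts a new attempt. In a tie the delivery is processed first, so a sample may follow it immediately. As in [1, App. B], the system starts in a fixed state with $b=0$.

### B. Problem Formulation

A policy is *admissible* if it is non-anticipative and its impulse times are, almost surely, strictly increasing with no finite accumulation point. Independent randomization is allowed, with the random seed included in the initial history.

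Let $C(T)$ be $\int_0^T\Delta(t)\,dt$ plus the impulse costs paid in $[0,T]$. Define

$$
\rho^\pi=\limsup_{T\to\infty}\frac{\mathbb E^\pi[C(T)]}{T},
\qquad
\rho=\inf_{\pi\text{ admissible}}\rho^\pi. \tag{1}
$$

## III. Average Cost Optimality Equations

### A. Restart Schedules

A *schedule* is a finite, possibly empty, list $\sigma=(\theta_1,\dots,\theta_n)$ in $[0,\infty)$. It preempts attempt $k$ at service age $\theta_k$ and lets attempt $n+1$ finish. With $\theta_{n+1}=\infty$ and service times $Y_1,Y_2,\dots$, put

$$
N=\min\{k:Y_k\le\theta_k\},\qquad D=\theta_1+\dots+\theta_{N-1}+Y_N.
$$

The first delivery occurs after time $D$ and $N-1$ preemptions, and it resets the AoI to $Y_N$. Since the list is finite, $\mathbb E[D^2]<\infty$.

### B. Optimal Sampling and Stopping

Let $A(\theta)=\int_0^\theta\bar F(t)\,dt$ and $J_1(\theta)=\int_0^\theta t\bar F(t)\,dt$. For a number $r$ and functions $h_I,v$ on $[0,\infty)$, set

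$$
Q(y,\theta;r)=(y-r)A(\theta)+J_1(\theta)+\int_0^\theta h_I\,dF+\bar F(\theta)\big(\kappa_p+v(y+\theta)\big). \tag{2}
$$

As in [1], $\theta=\infty$ means no preemption, and the last term is then zero.

**Theorem 1** (Integral ACOEs; cf. [1, Thm. 1]). *Under the assumptions of Section II, there are continuous nondecreasing functions $h_I,v$ of at most linear growth, with $v(0)=0$, that satisfy the following equations with the optimal cost $\rho$.*

**I. Idle phase.** *For $\Delta\ge0$,*

$$
h_I(\Delta)=\rho\Delta-\frac{\Delta^2}{2}+\inf_{z\ge\Delta}\Big\{\kappa_s+v(z)+\frac{z^2}{2}-\rho z\Big\}. \tag{3}
$$

**II. Busy phase.** *For $y\ge0$,*

$$
v(y)=\inf_{\theta\ge0}Q(y,\theta;\rho), \tag{4}
$$

*and also*

$$
v(y)=\inf_\sigma\mathbb E\Big[\int_0^D(y+t-\rho)\,dt+\kappa_p(N-1)+h_I(Y_N)\Big]. \tag{5}
$$

*Equations (3) and (4) admit Borel selections of minimizers $z^\star(\Delta)\in[\Delta,\infty)$ and $\theta^\star(y)\in(0,\infty]$. For every Borel selection of minimizers, the following stationary policy is admissible and has cost $\rho$.*

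**(a) Sampling.** *From $(\Delta,0,I)$, sample when the AoI reaches $z^\star(\Delta)$.*

**(b) Preemption.** *From $(y,0,B)$, preempt at service age $\theta^\star(y)$ unless the update has been delivered.*

*Proof.* See Appendix A. ∎

**Remark 1.** As usual, "relative value function" means a function solving the ACOEs. Formula (5) expresses $v$ through the cost up to the first delivery, which is how [1, App. D] treats it. The statement in [1] is conditional on the infima being attained, and here attainment is proved.

## IV. Case Study: Exponential Service Times

**Theorem 2** (Constant thresholds; cf. [1, Thm. 2]). *If $Y\sim\mathrm{Exp}(\lambda)$, then in Theorem 1:*

1. *$v(y)=y/\lambda$ for all $y\ge0$;*
2. *$\theta^\star$ can be chosen constant and finite;*
3. *$z^\star(\Delta)=\max\{\Delta,\rho-1/\lambda\}$.*

*Proof.* See Appendix B. ∎

## References

[1] A. Li, Y. İnce, and E. Uysal, "Taming the heavy tail: Age-optimal preemption," arXiv:2601.16624, 2026.

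[2] A. Li, Y. İnce, and E. Uysal, "Optimal preemption: Guaranteeing information freshness in mean age and beyond," arXiv:2611.26378, 2026.

[3] Y. Sun, E. Uysal-Biyikoglu, R. D. Yates, C. E. Koksal, and N. B. Shroff, "Update or wait: How to keep your data fresh," *IEEE Trans. Inf. Theory*, vol. 63, no. 11, 2017.

[4] A. Arafa, R. D. Yates, and H. V. Poor, "Timely cloud computing: Preemption and waiting," in *Proc. Allerton Conf.*, 2019.

[5] M. Luby, A. Sinclair, and D. Zuckerman, "Optimal speedup of Las Vegas algorithms," *Inf. Process. Lett.*, vol. 47, no. 4, 1993.

[6] J. P. Champati, R. R. Avula, T. J. Oechtering, and J. Gross, "On the minimum achievable age of information for general service-time distributions," arXiv:2001.06831, 2020.

[7] W. Dinkelbach, "On nonlinear fractional programming," *Manage. Sci.*, vol. 13, no. 7, 1967.

[8] A. Federgruen, P. J. Schweitzer, and H. C. Tijms, "Denumerable undiscounted semi-Markov decision processes with unbounded rewards," *Math. Oper. Res.*, vol. 8, no. 2, 1983.

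[9] A. Jaśkiewicz, "On the equivalence of two expected average cost criteria for semi-Markov control processes," *Math. Oper. Res.*, vol. 29, no. 2, 2004; arXiv:1309.4928.

[10] D. Gilbarg and N. S. Trudinger, *Elliptic Partial Differential Equations of Second Order*, 2nd ed. Springer, 1983.

## Appendix A: Proof of Theorem 1

### A. Useful Lemmas

Call $(r,h_I,v)$ a *solution* if $r>0$, equations (3)–(4) hold with $r$ in place of $\rho$, and $h_I,v$ are Borel with $-\beta\le h_I(x),v(x)\le\beta(1+x)$ for some constant $\beta$.

We use two elementary facts. First, completing the square gives

$$
\int_0^\ell(s+t)\,dt\ge-\frac{s^2}{2}\qquad(s\in\mathbb R,\ \ell\ge0). \tag{6}
$$

Second, (2) is the expected cost of one attempt:

$$
Q(y,\theta;r)=\mathbb E\Big[\int_0^{Y\wedge\theta}(y+t-r)\,dt+h_I(Y)\mathbf 1_{\{Y\le\theta\}}+\big(\kappa_p+v(y+\theta)\big)\mathbf 1_{\{Y>\theta\}}\Big]. \tag{7}
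$$

For $h_I,v$ of linear growth, the bracket is $O(1+y^2+Y^2)$ uniformly in $\theta$. Hence $Q(y,\theta;r)\to Q(y,\infty;r)$ as $\theta\to\infty$, and allowing $\theta=\infty$ does not change the infimum in (4).

**Lemma 1** (Existence). *There is a solution $(r,h_I,v)$ with $h_I,v$ continuous and nondecreasing that also satisfies (5), with $r$ in place of $\rho$.*

*Proof.* Define $L$ by $L\mu=\kappa_s+\frac12\mathbb E[(3\mu+Y)^2]$. Let $\mathcal K$ be the convex set of nondecreasing $L$-Lipschitz functions $h$ on $[0,\infty)$ with $h(0)=0$. By Arzelà–Ascoli, $\mathcal K$ is compact in the Banach space of continuous functions with finite norm $\|h\|=\sup_x|h(x)|/(1+x^2)$.

For $h\in\mathcal K$ and $s\in\mathbb R$, minimize over a wait $w$ followed by a schedule:

$$
G_h(s)=\inf_{w\ge0,\ \sigma}\mathbb E\Big[\int_0^{w+D}(s+t)\,dt+\kappa_s+\kappa_p(N-1)+h(Y_N)\Big]. \tag{8}
$$

Here $s$ stands for the initial age minus the cost rate, so we seek an $h$ that is a translate of $G_h$.

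*Step 1: translate $G_h$ through the origin.* We have

$$
\kappa_s-\frac{s^2}{2}\le G_h(s)\le4\mu\Big(s+\frac L2\Big). \tag{9}
$$

The lower bound follows from (6). For the upper bound, take $w=3\mu$ and the empty schedule, and use $\mathbb E[h(Y)]\le L\mu$.

As a finite-valued infimum of nondecreasing affine functions, $G_h$ is nondecreasing, concave and continuous on $\mathbb R$. By (9) it has a zero $-r_h$ with $0<r_h\le L/2$. Concavity and $G_h(0)>0$ make it strictly negative to the left of this zero and strictly positive to the right. By concavity and (9), every chord of $G_h$ on $[-r_h,\infty)$ has slope at most

$$
\frac{G_h(-r_h)-G_h(-2r_h)}{r_h}\le2r_h\le L.
$$

Thus $(\Phi h)(x)=G_h(x-r_h)$ maps $\mathcal K$ into itself.

*Step 2: take a fixed point.* Given $N=k$, the variable $Y_N$ has the law of $Y$ conditioned on $Y\le\theta_k$. So $\mathbb E[Y_N^2]\le\mathbb E[Y^2]$ for every schedule, and

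$$
\sup_s|G_h(s)-G_{\tilde h}(s)|\le\big(1+\mathbb E[Y^2]\big)\|h-\tilde h\|.
$$

If $h_j\to h$, the strict sign change of $G_h$ therefore forces $r_{h_j}\to r_h$. Then $\Phi h_j\to\Phi h$ pointwise, and hence in norm because $\mathcal K$ is compact. Schauder's theorem gives $h_I=\Phi h_I$. Put $r=r_{h_I}$.

*Step 3: read off the equations.* Define $v$ by (5), with $r$ in place of $\rho$. By (6), this infimum of nondecreasing affine functions is finite for all real $y$. So $v$ is nondecreasing, concave and continuous, and has at most linear growth on $[0,\infty)$.

In the identity $h_I(\Delta)=G_{h_I}(\Delta-r)$, split the integral (8) at $w$ and put $z=\Delta+w$. This gives

$$
h_I(\Delta)=\inf_{z\ge\Delta}Q_I(\Delta,z),\qquad
Q_I(\Delta,z):=\int_\Delta^z(t-r)\,dt+\kappa_s+v(z),
$$

which is (3).

In (5), the empty schedule costs $Q(y,\infty;r)$. Any other schedule is a cutoff $\theta$ followed by an arbitrary schedule, which is run from age $y+\theta$ if $Y_1>\theta$. By independence and (7), minimizing over that second schedule gives $Q(y,\theta;r)$. Minimizing over $\theta$ gives (4). ∎

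**Lemma 2** (Verification). *Let $(r,h_I,v)$ be any solution. Every admissible policy has average cost at least $r$. Every policy given by Borel minimizers in (3)–(4) is admissible and has average cost at most $r$.*

*Proof. Step 1: a submartingale.* Let $S_n$ be the time of the $n$th event, with $S_0=0$. Just after that event, let $\Delta_n$ be the AoI, $C_n$ the accumulated cost, and $\mathcal G_n$ the history. Put $V_n=h_I(\Delta_n)$ if the channel is then idle, and $V_n=v(\Delta_n)$ if it is busy.

Continue the history from event $n$ with no delivery, and let $\vartheta_n\in[0,\infty]$ be the delay until the policy first acts on this continuation. The true history agrees with the continuation until the next event. So a non-anticipative policy sets the $\mathcal G_n$-measurable *timer* $\vartheta_n$ and acts when it expires, unless a delivery comes first.

Let $M_n=C_n-rS_n+V_n$. A newly started service time is independent of $\mathcal G_n$, so by (7),

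$$
\mathbb E[M_{n+1}-M_n\mid\mathcal G_n]=
\begin{cases}
Q_I(\Delta_n,\Delta_n+\vartheta_n)-h_I(\Delta_n)&\text{if idle},\\
Q(\Delta_n,\vartheta_n;r)-v(\Delta_n)&\text{if busy}.
\end{cases} \tag{10}
$$

This is nonnegative, and it vanishes for minimizing timers.

We use (10) only on $\{S_n\le T\}$, where $\Delta_n\le\Delta_0+T$. There the busy increments are integrable by the bound following (7). The idle increments will be bounded in Step 2 and zero in Step 3.

*Step 2: for the lower bound, stop at $T$.* Let $\pi$ be admissible with $\rho^\pi<\infty$, so that every $C(T)$ is integrable. Fix $T>0$, cap each timer at $T-S_n$, and let $\tau$ be the first $n$ with $S_n=T$.

Capping changes nothing before $T$ and adds at most one impulse. Thus $\tau<\infty$ almost surely, $\Delta_\tau=\Delta(T)$, and $C_\tau\le C(T)+\kappa_s+\kappa_p$, where $\Delta(T)$ and $C(T)$ refer to $\pi$. Also, $|M_{n\wedge\tau}|$ is at most $C(T)$ plus a constant depending on $T$. Dominated convergence in $V_0\le\mathbb E[M_{n\wedge\tau}]$ gives

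$$
V_0\le\mathbb E[C(T)]-rT+\kappa_s+\kappa_p+\beta\big(1+\mathbb E[\Delta(T)]\big).
$$

Since $\int_0^T\mathbb E[\Delta(t)]\,dt=O(T)$, the quantity $\mathbb E[\Delta(T)]$ stays bounded along some sequence $T\to\infty$. Dividing by $T$ along that sequence yields $\rho^\pi\ge r$.

*Step 3: for the upper bound, stop just after $T$.* Use minimizing timers, and let $\tau$ be the first $n$ with $S_n>T$, or $\infty$ if there is none. By (10), $\mathbb E[M_{n\wedge\tau}]=V_0$. Moreover,

$$
M_n\ge C_n-rT-\beta\quad(n<\tau),\qquad
M_\tau\ge C(T)-rT-\frac{r^2}{2}-\beta\quad(\tau<\infty).
$$

The second bound holds because no event occurs in $(T,S_\tau)$, so (6) gives $\int_T^{S_\tau}(\Delta(t)-r)\,dt\ge-r^2/2$.

Thus $M_{n\wedge\tau}$ is bounded below by a constant. On $\{\tau=\infty\}$ it tends to infinity, since at least every second event is an impulse costing at least $\min\{\kappa_s,\kappa_p\}$. Fatou's lemma now shows that $\tau<\infty$ almost surely and that $\mathbb E[M_\tau]\le V_0$. Hence impulses do not accumulate, and

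$$
\mathbb E[C(T)]\le rT+\frac{r^2}{2}+\beta+V_0\qquad\text{for all }T.
$$

Finally, $Q(y,0;r)=\kappa_p+v(y)>v(y)$, so minimizing cutoffs are positive. As $Y>0$ almost surely, the impulse times are strictly increasing. The policy is therefore admissible, with average cost at most $r$. ∎

### B. Formal Proof

Take the solution of Lemma 1 and subtract $v(0)$ from both functions. This preserves (3)–(5).

The function $Q_I$ is continuous and tends to infinity with $z$. The function $Q$ is continuous on $[0,\infty)\times[0,\infty]$, by dominated convergence in (7) and because $Y$ has no atoms. So both infima are attained.

In either problem the set of pairs (state, minimizer) is closed. For each finite $c$, the states having a minimizer in $[0,c]$ therefore form a closed set. Hence the smallest minimizer is a Borel selection.

Lemma 2 now gives $r=\rho$ and shows that every Borel selection of minimizers is admissible and optimal. ∎

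## Appendix B: Proof of Theorem 2

Every attempt completes at rate $\lambda$, whatever its service age, so $D\sim\mathrm{Exp}(\lambda)$ under every schedule. All the affine functions of $y$ in (5) thus have slope $1/\lambda$. With $v(0)=0$, this gives $v(y)=y/\lambda$.

The expression minimized in (3) is then a parabola with vertex $\rho-1/\lambda$, which gives the formula for $z^\star$. Since $A(\theta)+\bar F(\theta)/\lambda=1/\lambda$, we also have

$$
Q(y,\theta;\rho)=y/\lambda+Q(0,\theta;\rho).
$$

So a minimizing cutoff for $y=0$ is a minimizer for every $y$.

This cutoff is finite. Indeed, $h_I(\theta)=\kappa_s+\theta/\lambda$ for large $\theta$, so

$$
\partial_\theta Q(0,\theta;\rho)=e^{-\lambda\theta}\big(\lambda h_I(\theta)-\lambda\kappa_p-\rho+1/\lambda\big)
$$

is eventually positive. ∎
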